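# Incrementally Verifiable Computation from Random Oracles: Both Sides of Valiant's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser and Kalai recently built incrementally verifiable computation (IVC) for non-deterministic and oracle-aided machines from LWE. We ask whether an ideal hash function can replace this assumption, as it does for succinct non-interactive arguments. Valiant conjectured in 2008 that the standard random oracle model does not suffice for IVC. Hall-Andersen and Nielsen confirmed this for schemes that are zero-knowledge or can recognize their own earlier queries. We remove both restrictions, and show that the answer depends on the kind of computation.

- **Non-deterministic and oracle-aided computations.** If collision-resistant hashing exists, every IVC scheme with a black-box knowledge extractor, $s$-bit proofs and $q$ verifier queries has $sq=\Omega(T)$, where $T$ is the number of steps. This is tight up to a polynomial in the security parameter. For plain soundness, we use NIZK to turn any IVC scheme into a non-interactive argument with $s$-bit proofs and *no random oracle*. Consequently, if LWE is sub-exponentially hard, no publicly verifiable IVC for NP can base its soundness on the random oracle alone. The transformation also covers robust oracle-aided computations whose prover asks only the queries of the current step.

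- **Deterministic computations.** Here the conjecture fails. We construct publicly verifiable IVC with unconditional soundness in the standard random oracle model. For space $S$, proofs have length $\mathrm{poly}(\lambda,S)\cdot 2^{O(\sqrt{\log T\log\log T})}$. This is a fixed polynomial for all $T\le\lambda^{\log\lambda/\log\log\lambda}$. Updates and verification have the same dependence on $T$.

## 1 Introduction

An incrementally verifiable computation (IVC) scheme [Val08] attaches to a running machine a short certificate of its current configuration, and revises the certificate at each step. Motivated by AI oversight, Goldwasser and Kalai [GK26] extended IVC to machines that consult outside sources. They construct it from LWE when the source signs its answers, and also when the computation is *robust*, meaning that a false conclusion needs many wrong answers. Both constructions cover non-deterministic machines.

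Their robust construction bears on an old question. Succinct non-interactive arguments exist unconditionally in the random oracle model [Mic00]. General hash-based IVC, however, works by proving that an earlier proof was accepted, and this treats the oracle as a circuit. Barbara, Chiesa and Guan [BCG24] identified the obstacle: a verifier with few queries cannot certify all the oracle calls of a computation.

Goldwasser and Kalai get around exactly this obstacle by checking a sample of the calls. One may therefore hope to make a hash-based verifier robust, spot-check its hash calls, and obtain IVC with no further assumption.

> *Can a random oracle alone support incremental verification?*

Valiant conjectured that it cannot. Hall-Andersen and Nielsen [HN23] proved this for two restricted classes of schemes, which need not contain the scheme just imagined. We treat arbitrary schemes and find two answers.

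- When information keeps arriving from outside the machine, as witnesses or as unsigned answers, the conjecture holds. The random oracle can be dispensed with on a whole block of steps, so spot-checking cannot help.
- When the computation is deterministic and self-contained, the conjecture fails. The prover can revisit any part of the execution, and this suffices.

### 1.1 Our Results in More Detail

We write $\lambda$ for the security parameter, $n$ for the input length, $T$ for the number of steps and $S$ for the length of a configuration. An IVC scheme has proofs of at most $s$ bits, and its verifier makes at most $q$ queries.

**Knowledge soundness.** A hash-based argument normally comes with an extractor that recovers the witness from the prover's oracle queries. Our first result excludes this for IVC.

**Theorem 1 (No black-box extraction, informal).** *Assume that collision-resistant hash functions exist. There is a non-deterministic machine with $\lambda$-bit configurations and one witness bit per step for which every IVC scheme with black-box knowledge soundness in the random oracle model satisfies*
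$$20\,q\,(s+2\lambda)>T .$$
*This holds even if verification is private, the scheme uses computational assumptions, and the extractor may rewind the prover and program the oracle.*

The bound is tight up to a factor $\mathrm{poly}(\lambda)$. The prover can buffer $\sqrt T$ witness bits at a time and keep one Micali proof for each segment. The formal statement is Theorem 6.

**Plain soundness.** The schemes of [GK26] promise soundness without extraction. For this notion we show that the oracle can be compiled away. By *IVC for NP* we mean IVC whose proof length may grow with the configuration, but not with the witness of a step.

**Theorem 2 (Removing the random oracle, informal).** *Assume that one-way functions and NIZK proofs for NP exist. Every IVC for NP in the random oracle model yields a non-interactive argument for NP, with the same proof length, that uses no random oracle.*

*If the IVC is publicly verifiable and sound against all adversaries making polynomially many queries, then SAT has randomized algorithms running in time $2^{n^\delta}$ for every $\delta>0$.*

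Sub-exponential LWE, the assumption of [GK26], provides NIZK and excludes such algorithms. Under it, the random oracle alone does not give publicly verifiable IVC for NP. The theorem extends to deterministic machines with an unsigned oracle, even when soundness is required only for robust claims, provided the prover asks only the queries of the current step. See Theorem 7 and Corollaries 8 and 9.

**Deterministic computations.** The preceding results do not extend to the deterministic machines for which IVC was first defined.

**Theorem 3 (IVC from a random oracle, informal).** *Every deterministic Turing machine has a publicly verifiable IVC scheme in the random oracle model, with no setup and unconditional adaptive soundness. For $T\le\lambda^{\log\lambda/\log\log\lambda}$, proofs have length $\mathrm{poly}(\lambda,S)$, and updates and verification take time $\mathrm{poly}(n,\lambda,S)$.*

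The formal statement, for all $T$, is Theorem 10.

**What is not settled.** Valiant's conjecture is informal, and our results have the following limits.

- Theorem 1 does not address non-black-box extractors.
- Suppose proofs may grow with the whole workspace of a non-deterministic machine, and only plain information-theoretic soundness is required. Theorem 7 then gives statistically sound certificates whose length is essentially independent of the number of non-deterministic choices. This is a barrier, but we derive no collapse from it.
- Theorem 3 allows a polynomial dependence on $S$ and guarantees completeness for honestly maintained proofs, as in [GK26]. It does not guarantee that a maliciously generated accepting proof can be updated. Our negative results use only this weaker completeness.

### 1.2 Related Work

**Valiant's conjecture.** The closest work is that of Hall-Andersen and Nielsen [HN23]. They prove the conjecture for schemes that take a long witness incrementally and are either zero-knowledge or able to tell, with non-negligible probability, whether a query was made earlier. We take two ideas from them: a succinct verifier misses the fresh queries of most steps, and a hash chain is a hard computation to extract from.

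The new ingredient lets us splice a simulated oracle into an arbitrary scheme without revealing which queries were simulated. It finds frequent queries by sampling, a method used by Impagliazzo and Rudich [IR89] and by Canetti, Kalai and Paneth [CKP15].

**Other limits of random oracles.** The impossibility in [BCG24] concerns arguments about computations that call the oracle, and so excludes one route to IVC. Chiesa and Yogev [CY20] give barriers for verifiers with very few queries. Other limits are known for distributed provers [DKR24] and for code-based space-efficient provers [BBHV22].

**Constructions of IVC.** IVC is known from standard assumptions for deterministic machines [PP22, DGKV22] and from obfuscation for NP [DJJ+25]. It is also known from oracles with extra structure, such as signed or low-degree oracles [CT10, CCS22]. With a plain random oracle, incremental proofs were known for particular tasks: sequential work [DLM19], counting [CHK+19] and repeated squaring [EFKP20].

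**Doubly-efficient proofs.** Theorem 3 uses an interactive proof in the line of [RRR16, BGHK25]. Its recursion is due to Chen, Hong, Kalai and Xi [CHKX26], and its folding step follows Rothblum, Vadhan and Wigderson [RVW13]. The theorem of [CHKX26] has a verifier with a slightly better dependence on $T$, and a $\mathrm{poly}(T)$-time prover. We need almost linear time together with small space, so we give a self-contained variant.

### 1.3 Paper Organization

Section 2 outlines the proofs and Section 3 fixes definitions. Section 4 proves the splicing lemma. Sections 5 and 6 apply it to knowledge soundness and plain soundness. Section 7 constructs IVC for deterministic machines.

## 2 Technical Overview

### 2.1 Non-Deterministic Computations

Divide the execution into $20q$ blocks, and assign each oracle query to the block that asks it first. The verifier touches at most $q$ blocks. A prover could therefore answer the fresh queries of a random block from a private table and expect to go unnoticed.

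The difficulty is that later steps may repeat these queries. To answer consistently, the prover must remember everything the block asked. That list is long, and it may encode the block's witness. Its effect on later steps can then reveal the witness to an extractor.

We replace the list by one that is computed from the short proof alone. At the end of the block, the prover runs the rest of the computation many times with fresh witnesses, still using the private table. It keeps the private answers for the queries of these *trial runs*, and forgets the block's own queries.

The real continuation is one more sample from the same distribution. It is thus unlikely to repeat a query of the block that all the trials missed. To keep the verifier away from the trials' queries, we also run trials after the earlier blocks. Each query then still belongs to exactly one block, and the counting argument survives.

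The chosen block now makes no new oracle queries and affects the future only through one configuration and one proof. If its witness is longer than these, no extractor can recover it. For plain soundness, we hide an NP computation in that block and let all other blocks idle under commitments. A verifier can simulate the idle blocks by itself, so the proof at the end of the block is a stand-alone argument.

### 2.2 Deterministic Computations

Suppose that any interval of $N$ steps can be proved in time about $N$ and in small space. For each $j$, we keep a background job proving the current aligned interval of length $2^j$. Determinism lets the job run ahead of the machine, so it finishes when the interval ends. Any prefix of the execution is a union of $O(\log T)$ finished intervals. This is the logarithmic method for data structures [BS80, OvL81], and it involves no proofs about proofs.

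It remains to build the interval proofs. The recursion of [CHKX26] repeatedly passes to a subset of the rows of a matrix of configurations. We leave the rows in place and multiply the discarded ones by zero. Every matrix then lists configurations in chronological order, and each message takes one replay of the interval.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The random oracle is a uniformly random function $H:\{0,1\}^*\to\{0,1\}^\lambda$. Computational assumptions are against polynomial-size circuits.

### 3.1 Machines and IVC

A *machine* consists of a polynomial-time step function $M(x,C,w)\in\{0,1\}^S\cup\{\bot\}$ and an efficiently computable initial configuration $C_{\rm init}(x)$. Here $x\in\{0,1\}^n$ is the input and $w$ is the witness of one step, of length $\mathrm{poly}(n)$. The witness is *valid* if the result is not $\bot$. We write $\mathrm{Reach}_t(x)$ for the set of configurations reachable in $t$ valid steps.

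**Definition 4 (IVC in the random oracle model).** An IVC scheme for $M$ consists of three probabilistic algorithms.

- $\mathsf{Gen}(1^\lambda,n,T)\to(\mathsf{crs},\mathsf{td})$. As in [GK26], setup makes no oracle calls. Verification is *public* if $\mathsf{td}$ is empty.
- $\mathsf{Update}^H(\mathsf{crs},x,t,C_t,\pi_t,w_{t+1})\to\pi_{t+1}$, where $\pi_0=\bot$. The configuration and the proof are the only memory kept between steps.
- $\mathsf V^H(\mathsf{crs},\mathsf{td},x,t,C,\pi)\to\{0,1\}$.

*Completeness.* For every input and every sequence of valid witnesses, the verifier accepts each honestly maintained proof with probability $1-\mathrm{negl}(\lambda)$.

*Soundness.* An adversary given $\mathsf{crs}$ and access to $H$ outputs an accepted tuple $(x,t,C,\pi)$ with $C\notin\mathrm{Reach}_t(x)$ only with negligible probability. Soundness is *computational* if this holds for polynomial-size adversaries. It is *information-theoretic* if it holds for all adversaries making polynomially many queries.

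The bounds $s$ and $q\ge1$, and all running times, are enforced on every input. In Sections 4–6, the quantities $n$ and $T$ and the running times of the scheme are polynomial in $\lambda$.

*IVC for NP* is a scheme for every machine, with $s\le\mathrm{poly}(\lambda,S,\log n,\log T)$ and $q\le\mathrm{poly}(\lambda,n,\log T)$.

### 3.2 Commitments and NIZK

One-way functions give Naor's commitment $\mathsf{Com}$ [Nao91]. It uses a public random key and commits to $S$ bits with $3\lambda S$ bits. It is computationally hiding, and it is perfectly binding for all but a negligible fraction of keys.

By a *NIZK proof* we mean a non-interactive proof system for NP in the common reference string model with multi-theorem computational zero knowledge and statistical soundness. The latter means that, except with negligible probability over the reference string, no false statement has an accepting proof. Such systems follow from polynomial hardness of LWE [PS19, FLS99].

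## 4 Splicing a Private Oracle into an Execution

Fix a machine, an IVC scheme for it, and an input $x$.

A *source* is an efficient randomized algorithm with a private state that supplies a valid witness at each step. It has no access to $H$, to $\mathsf{crs}$ or to the proofs. A *snapshot* consists of the time, the configuration, the proof and the source's state. To *continue* a snapshot is to run the source and $\mathsf{Update}$ from it until time $T$, with fresh coins.

### 4.1 The Construction

Let $K=20q$, and fix a block length $m$ with $Km\le T$. *Block $j$* consists of steps $(j-1)m+1,\dots,jm$. Let $Q$ bound the number of queries made by $m$ updates, and set $N=20Q$.

*Stage $j$* has two parts. It first executes block $j$, starting from the snapshot at the end of block $j-1$. It then continues the resulting snapshot $N$ times independently. These continuations are the *trial runs*, and their outputs are discarded.

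The *spliced run* is the following experiment.

1. Sample $(\mathsf{crs},\mathsf{td})$, an index $k\leftarrow[K]$, and a random function $H'$ independent of $H$.
2. Execute stages $1,\dots,k-1$ with the oracle $H$. Let $P$ be the set of points queried.
3. Execute stage $k$, answering by $H$ on $P$ and by $H'$ elsewhere. Let $D$ be the set of points outside $P$ that are queried by the *trial runs* of this stage.
4. Continue the snapshot at the end of block $k$ once more, answering by $H'$ on $D$ and by $H$ elsewhere. Let $(C_T,\pi_T)$ be the result.
5. Run $\mathsf V^H(\mathsf{crs},\mathsf{td},x,T,C_T,\pi_T)$.

Each call to the source or to $\mathsf{Update}$ has its own segment of the random tape. The *main execution* consists of blocks $1,\dots,k$ followed by the continuation in Step 4.

The function $H'$ is evaluated on polynomially many strings of polynomial length. We may therefore draw it from a family with sufficient bounded independence. This gives it a polynomial-size description without changing the distribution of the experiment.

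### 4.2 Analysis

**Lemma 5 (Splicing).**

1. *Stage $k$ makes no new queries to $H$. Once $H$, $H'$ and all coins outside block $k$ are fixed, everything after this block is determined by the snapshot at its end.*
2. *The verifier accepts with probability at least $9/10-\mathrm{negl}(\lambda)$.*

**Proof.** The first item holds because $D$ is defined from the trial runs alone.

For the second, consider an *ideal run* with a single random oracle $G$. It executes all $K$ stages, continues the main execution to time $T$, and runs $\mathsf V^G$. Trial runs do not affect the main execution, so the verifier accepts with probability $1-\mathrm{negl}(\lambda)$.

Let $B_j$ be the set of queries made by block $j$. Let $F_j$ be the set of points queried in stage $j$ and in no earlier stage. Choose $k\leftarrow[K]$ independently of the ideal run, and define two events.

- $\mathsf{Bad}_1$: the verifier queries a point of $F_k$.
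- $\mathsf{Bad}_2$: after block $k$, the main execution queries a point of $B_k$ that no trial run of stage $k$ queries.

The sets $F_1,\dots,F_K$ are disjoint, so the verifier meets at most $q$ of them. Hence $\Pr[\mathsf{Bad}_1]\le q/K=1/20$.

Next, fix $k$, $G$, $\mathsf{crs}$ and all coins up to the end of block $k$. This fixes $B_k$. The $N$ trial runs of stage $k$ and the rest of the main execution are now $N+1$ independent, identically distributed continuations.

Call a continuation *exceptional* if it queries a point of $B_k$ that none of the others queries. At most $|B_k|\le Q$ continuations are exceptional. By symmetry,
$$\Pr[\mathsf{Bad}_2]\le \frac{Q}{N+1}\le\frac1{20}.$$

Finally, we couple the two runs. In the spliced run, let $F$ be the set of points outside $P$ queried in stage $k$. Define $G$ to equal $H'$ on $F$ and $H$ elsewhere. Every new point queried in the first $k$ stages receives an independent uniform value, and all remaining values of $G$ are uniform. Thus $G$ is a random oracle, independent of $k$ and of all coins.

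Execute the ideal run with this $G$ and the same coins, using the coins of Step 4 for the main execution after block $k$. The two runs agree through stage $k$, so $F=F_k$.

The oracle of Step 4 can differ from $G$ only on $F\setminus D$. These are points of $B_k$ missed by the trial runs of stage $k$. The oracle of Step 5 can differ from $G$ only on $F$. The verdicts therefore agree unless $\mathsf{Bad}_1$ or $\mathsf{Bad}_2$ occurs. ∎

## 5 Impossibility of Black-Box Knowledge Soundness

Let $\{h_x:\{0,1\}^{\lambda+1}\to\{0,1\}^\lambda\}$ be a collision-resistant family with key $x$. The machine $M_{\rm hash}$ starts at $0^\lambda$, reads one witness bit $w$ per step, and moves from $C$ to $h_x(C,w)$.

An extractor with *black-box access* to a deterministic adversary may run it many times. It chooses the reference string and all oracle answers, and it sees the adversary's queries and outputs. This includes straight-line, rewinding and programming extractors, and those that use a trapdoor setup.

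As in Definition 4, the adversary chooses its own claim. Black-box knowledge soundness requires at least the following. If the adversary is accepted with probability $4/5$ or more, then with non-negligible probability the extractor finds a witness sequence for *some* claim that the adversary made in one of these runs.

**Theorem 6.** *Consider any complete IVC scheme for $M_{\rm hash}$ with $T\ge20q(s+2\lambda)$. There is an efficiently samplable distribution over deterministic polynomial-size adversaries $\mathcal A$ with two properties.*

1. *The verifier accepts the output of $\mathcal A$ with probability at least $9/10-\mathrm{negl}(\lambda)$.*
2. *Every polynomial-size extractor with black-box access to $\mathcal A$ finds a witness sequence for a claim made by $\mathcal A$ only with negligible probability.*

**Proof.** Let $m=s+2\lambda$, and use the stateless source that outputs uniform bits.

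**The cheating prover.** The description of $\mathcal A$ contains a hash key $x$, an index $k$, the function $H'$, the coins of a spliced run, and a key for a pseudorandom function $f$. Pseudorandom functions exist because collision-resistant hashing implies one-way functions.

Given $\mathsf{crs}$, the adversary performs Steps 2–4 of the spliced run with one change. The $m$ witness bits of block $k$ are $f(v)$, where $v$ consists of $\mathsf{crs}$ and the oracle answers received in Step 2. It outputs $(x,T,C_T,\pi_T)$.

Both experiments in the theorem are efficient, so we may replace $f$ by a random function at negligible cost. A single execution is then exactly a spliced run, and Lemma 5 gives the first property.

**Analysis of extraction.** Suppose the extractor runs $\mathcal A$ at most $p$ times. Sample independent uniform strings $W_1,\dots,W_p\in\{0,1\}^m$, and let $W_i$ be the value of $f$ on the $i$th distinct string $v$ that occurs.

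Each claim made by $\mathcal A$ comes from a main execution, whose $T$ witness bits hash to $C_T$. A different $T$-bit witness for this claim gives a collision for $h_x$, by comparing the two chains. A reduction given $x$ can simulate the whole experiment, so this happens with negligible probability. Otherwise, block $k$ of the extractor's output equals some $W_i$.

Fix $i$ and all randomness other than $W_i$. By the first item of Lemma 5, the extractor's entire view depends on $W_i$ only through one configuration and one proof. These take fewer than $2^{s+\lambda+1}$ values. The extractor therefore outputs $W_i$ in block $k$ with probability at most $2^{s+\lambda+1-m}=2^{1-\lambda}$. A union bound over $i$ finishes the proof. ∎

The proof allows any polynomial update time. It thus applies to every non-interactive argument of knowledge whose prover reads the witness once, from left to right, and keeps $s$ bits between reads.

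## 6 Removing the Random Oracle

Given a machine $M$, we define a machine $M^\bullet$ that runs $M$ under commitments and may also idle.

- Its input is $(x,\mathsf{pp})$, where $\mathsf{pp}$ consists of a commitment key and a NIZK reference string.
- Its configuration is a commitment $c$, initially $\mathsf{Com}(C_{\rm init}(x);0)$.
- A witness is a pair $(c',\xi)$. The machine moves to $c'$ if $\xi$ is an accepting NIZK proof of the following NP statement:

> $c$ and $c'$ open to configurations $C$ and $C'$ such that either $C'=C$, or $M(x,C,w)=C'$ for some $w$.

Configurations of $M^\bullet$ have $3\lambda S$ bits. The NIZK is part of the computation being proved. Nothing is assumed about the privacy of the IVC scheme.

**Theorem 7.** *Assume that one-way functions and NIZK proofs exist. Suppose $M^\bullet$ has an IVC scheme in the random oracle model for $T\ge20qm$ steps. Then there is a non-interactive argument in the common reference string model, with no oracle and with polynomial-time algorithms, that has the following properties.*

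- *Proofs have at most $s$ bits.*
- *Given an execution of $M$ on $x$ that reaches $C^*$ within $m$ steps, the prover makes the verifier accept $(x,C^*)$ with probability at least $9/10-\mathrm{negl}(\lambda)$.*
- *For every $(x,C^*)$ fixed before setup such that $C^*$ is unreachable, a cheating prover succeeds with negligible probability.*

*Soundness is computational if that of the IVC scheme is computational, and statistical if it is information-theoretic. Public verifiability is preserved.*

The completeness error becomes negligible if one runs $\lambda$ independent copies and accepts when any copy accepts.

### 6.1 The Construction

The *idle source* holds an opening of the current commitment. At each step it commits afresh to the same value and generates the NIZK proof.

**Setup.** Sample $(\mathsf{crs},\mathsf{td})\leftarrow\mathsf{Gen}$, the parameters $\mathsf{pp}$, an index $k\leftarrow[K]$, the function $H'$, commitment randomness $r^*$, and a random tape $\tau$. One part of $\tau$ supplies the coins of stages $1,\dots,k-1$. The other supplies the answers to their new oracle queries, in the order asked. Publish everything except $\mathsf{td}$, which goes to the verifier.

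**Prover.**

1. Execute stages $1,\dots,k-1$ on input $(x,\mathsf{pp})$, using the idle source and the tape $\tau$. This defines a set $P$ and a table of answers on it.
2. Execute block $k$, answering from the table on $P$ and by $H'$ elsewhere. In this block, commit to the successive configurations of the given execution of $M$, padded by idle steps, and generate the corresponding NIZK proofs. Use $r^*$ for the last commitment.
3. Output the IVC proof $\pi$ at the end of block $k$.

**Verifier.**

1. Recompute $P$ and its table.
2. Form the snapshot with time $km$, configuration $\mathsf{Com}(C^*;r^*)$, proof $\pi$ and source state $(C^*,r^*)$.
3. With the idle source and fresh coins, execute the trial runs of stage $k$ and Steps 4 and 5 of the spliced run. Simulate $H$ by the table on $P$ and by lazy sampling elsewhere.
4. Output the verdict of $\mathsf V$.

### 6.2 Analysis

**Completeness.** The honest experiment differs from the spliced run of the idle source only in the values committed to, from block $k$ onwards, and in the witnesses of the NIZK proofs. Its verdict is an efficient function of $\mathsf{pp}$, the commitments, the NIZK proofs and independent coins. The openings are used for nothing else.

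Replace all NIZK proofs by simulated ones. Then replace every committed value by $C_{\rm init}(x)$, and return to honest NIZK proofs. By zero knowledge and hiding, the acceptance probability changes negligibly. The result is the spliced run of the idle source, so Lemma 5 applies.

**Soundness.** Fix an unreachable $C^*$ and a cheating prover $\mathcal P^*$. We build an IVC adversary, which receives $\mathsf{crs}$ and has access to the real oracle $H$.

The adversary samples $\mathsf{pp}$, $k$, $H'$, $r^*$ and the coin part of $\tau$. It executes the first $k-1$ stages with $H$, writes the answers to new queries into the other part of $\tau$, and pads that part with random bits. These answers are uniform and independent of $(\mathsf{crs},\mathsf{td})$, because $\mathsf{Gen}$ makes no queries. The resulting reference string thus has the correct distribution.

The adversary obtains $\pi$ from $\mathcal P^*$ and forms the same snapshot as the verifier. It executes the trial runs of stage $k$, and then Step 4 with the real $H$. It outputs $((x,\mathsf{pp}),T,c_T,\pi_T)$. This output is accepted with exactly the success probability of $\mathcal P^*$.

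Except with negligible probability over $\mathsf{pp}$, commitments are binding and no false statement has a NIZK proof. By induction, every reachable configuration of $M^\bullet$ then commits to a reachable configuration of $M$. But $c_T$ commits to $C^*$, so the claim is false.

The adversary makes polynomially many queries, whatever the running time of $\mathcal P^*$. It has polynomial size whenever $\mathcal P^*$ does. This gives both forms of soundness.

**Efficiency.** The proof is one IVC proof, and each algorithm performs polynomially many updates. This proves Theorem 7. ∎

**Corollary 8.** *Assume that one-way functions and NIZK proofs exist. If publicly verifiable IVC for NP with information-theoretic soundness exists in the random oracle model, then $\mathrm{SAT}\in\mathrm{BPTIME}(2^{n^\delta})$ for every $\delta>0$. In particular, no such scheme exists if LWE is sub-exponentially hard.*

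**Proof.** Let $M$ have one-bit configurations, and let it move from $0$ to $1$ when given a satisfying assignment of its input. Take $m=1$ and $C^*=1$.

For $n=\mathrm{poly}(\lambda)$, some polynomial $T$ satisfies $T\ge20q$, since $q$ is polylogarithmic in $T$. Configurations of $M^\bullet$ have $3\lambda$ bits. Hence $s\le\lambda^a$ for large $\lambda$, where the constant $a$ does not depend on the polynomial relating $n$ to $\lambda$. Set $\lambda=\lceil n^{\delta/(2a)}\rceil$.

To decide a formula, sample a reference string for the argument of Theorem 7. For each string of at most $s$ bits, estimate its acceptance probability to within $1/10$, with error probability $2^{-s-10}$. Accept if some estimate exceeds $1/4$.

For a satisfiable formula, with probability at least $4/5-o(1)$ over the reference string, some proof is accepted with probability at least $1/2$. For an unsatisfiable formula, statistical soundness says that the best acceptance probability has negligible expectation. The algorithm therefore has bounded error, and it runs in time $2^s\mathrm{poly}(n)$. ∎

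### 6.3 Robust Oracle-Aided Computations

We recall the setting of [GK26]. A machine has access to an unsigned oracle $\mathcal O$, fixed independently of setup and, here, of $H$. The verifier may also query $\mathcal O$. A *purported execution* obeys the transition rules but may use wrong oracle answers. A false claim is *$\varepsilon$-robust* if every purported execution supporting it has at least an $\varepsilon$-fraction of wrong answers. Soundness is required only for such claims.

Let $M^{\bullet,\mathcal O}$ be the deterministic oracle-aided machine that uses $\mathcal O(\lambda,t)$ as the witness for step $t$ of $M^\bullet$.

**Corollary 9.** *The conclusion of Theorem 7 also follows from an IVC scheme for $\varepsilon$-robust claims about $M^{\bullet,\mathcal O}$, for any $\varepsilon\in(0,1]$, provided that the $t$th update queries $\mathcal O$ only at $(\lambda,t)$. Here $q$ counts the verifier's queries to both $H$ and $\mathcal O$.*

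**Proof.** Use the same construction, giving each update its current witness as the answer of $\mathcal O$. Answer a query of $\mathsf V$ about a step outside block $k$ with the witness of the main execution. Answer all its other queries to $\mathcal O$ with a fixed dummy string.

For completeness, let $\mathcal O$ in the ideal run list all the witnesses of the main execution, and return the dummy string elsewhere. These witnesses are independent of setup and of $G$, so the ideal run is accepted. Enlarge $\mathsf{Bad}_1$ to include a query to $\mathcal O$ about block $k$. Each query of either kind is charged to at most one stage, so the bound $q/K$ is unchanged.

For soundness, the witnesses outside block $k$ depend only on $x$, $C^*$, $\mathsf{pp}$, $k$, $r^*$ and the source's coins. By averaging, we can fix these for each $\lambda$ without lowering the adversary's probability of proving a claim that is false for $M^\bullet$. This fixes $\mathcal O$ independently of setup and of $H$. No purported execution reaches $c_T$, so the claim is $\varepsilon$-robust. ∎

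## 7 IVC for Deterministic Computations

Let $M$ be a deterministic Turing machine with read-only input and $S$-bit configurations, where $S\ge\log(nT)$. Write
$$\Gamma(T)=2^{O(\sqrt{\log T\log\log T})},$$
where the absolute constant may change between occurrences. Other notation in this section is independent of Sections 4–6.

**Theorem 10.** *$M$ has a publicly verifiable IVC scheme in the random oracle model with no setup and perfect completeness.*

- *Proofs have length $\Gamma(T)\,\mathrm{poly}(\lambda,S)$.*
- *Every update and every verification takes time $\Gamma(T)\,\mathrm{poly}(n,\lambda,S)$.*
- *An unbounded adversary making $Q$ queries proves a false claim of its choice with probability at most $(Q+\Gamma(T))2^{-\lambda}$.*

The main ingredient is the following interactive proof.

**Proposition 11.** *The statement "on input $x$, $M$ moves from $C$ to $C'$ in $N\le T$ steps" has a public-coin interactive proof with perfect completeness, soundness error $1/2$ and at most $\Gamma(N)$ rounds.*

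- *The communication and the prover's workspace are $\Gamma(N)\,\mathrm{poly}(S)$.*
- *The verifier runs in time $\Gamma(N)\,\mathrm{poly}(n,S)$.*
- *The prover runs in time $N\,\Gamma(N)\,\mathrm{poly}(n,S)$.*

### 7.1 Preliminaries: Claims about Matrices

We assume that $N$ exceeds a large constant, since otherwise the verifier can run the machine. Set
$$L=\Big\lceil\sqrt{\log N/\log\log N}\Big\rceil,\qquad c=\lceil(\log N)/L\rceil,\qquad b=2^c,\qquad \ell=cL,$$
$$R=3\ell,\qquad g=8L\ell,\qquad d=g^L,\qquad \eta=2^{-2\ell}.$$
Then $b^L\ge N$, and each of $b$, $d$, $R^L$ and $b^L/N$ is at most $\Gamma(N)$. Let $\theta$ be the power of two in $(\frac1{4L},\frac1{2L}]$.

**Arithmetization.** Add a counter that freezes the machine after $N$ steps. Each bit of the next configuration is given by a formula of size $\mathrm{poly}(S)$ in the current configuration and the scanned input bit. Arithmetize these formulas, using the multilinear extension of $x$ for the input bit. Then add one coordinate, which equals $1$ on genuine configurations and is left unchanged, and multiply all other outputs by it.

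This gives a polynomial map $\Phi$ on $O(S)$ coordinates, of degree $\Delta=\mathrm{poly}(S)$, with $\Phi(0)=0$. The statement becomes $\Phi^{b^L}(u)=v$ for known vectors $u$ and $v$. We work over a binary field $\mathbb F$ with $|\mathbb F|\ge\Delta2^{10d\ell}$ and $\log|\mathbb F|=O(d\ell+\log\Delta)$.

**Claims.** Let $\mathrm{eq}(z,i)=\prod_j(z_ji_j+(1-z_j)(1-i_j))$. For a matrix $A$ over $\mathbb F$ with rows $A_i$, $i\in\{0,1\}^m$, put
$$\widehat A(z)=\sum_i\mathrm{eq}(z,i)A_i .$$
A *claim* about $A$ is a pair $(z,y)$. It is true if $\widehat A(z)=y$. The *distance* of a list of claims from $A$ is the least number of rows that must be changed to make all the claims true, or $\infty$ if this is impossible.

**Lemma 12 (Sumcheck).** *Let $P(i,a)$ be a vector of polynomials of total degree at most $D$, and consider an assertion $\sum_iP(i,A_i)=y$. There is a public-coin protocol with $m$ challenges in which the verifier, without access to $A$, rejects or outputs one claim about $A$.*

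*If the assertion is true, the honest prover obtains a true claim. If it is false, any prover obtains a true claim with probability at most $mD/|\mathbb F|$. Each honest message can be computed in one pass over the rows in lexicographic order, storing $O(D)$ rows and values of $P$.*

**Proof.** Apply the sumcheck protocol [LFKN92] to $P(i,\widehat A(i))$, which has degree at most $D$ in each variable. At the final point $z$, the prover supplies $\widehat A(z)$. The verifier uses this value for its last check and outputs it as the claim.

For the space bound, we follow [CMT12] and bind the variables from last to first. A message is a sum, over Boolean prefixes $i'$, of $P((i',X,\rho),\widehat A(i',X,\rho))$, where $\rho$ lists the earlier challenges. The values $\widehat A(i',0,\rho)$ and $\widehat A(i',1,\rho)$ are weighted sums of consecutive rows. The prover accumulates them, and then updates its totals at $D+1$ values of $X$. ∎

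To *merge* a list of claims $(z_e,y_e)_e$ is to apply Lemma 12 with $P(i,a)=(\mathrm{eq}(z_e,i)\,a)_e$. Every use of the lemma below has $m\le\ell$ and $D\le\Delta+(R+1)\ell+1$, and hence error at most $\eta$.

### 7.2 The Interactive Proof

We define protocols $\mathsf{Reduce}_h$ for $h=0,\dots,L$. Let $t_h=b^{L-h}$. The protocol $\mathsf{Reduce}_h$ concerns a matrix $A$ whose rows are indexed by $i=(i_1,\dots,i_h)$. Each $i_j$ lies in $\{0,1\}^c$, which we identify with $\{0,\dots,b-1\}$.

The protocol turns a claim about $\Phi^{t_h}(A)$, computed row by row, into a claim about $A$. The verifier never sees $A$. The base case $\mathsf{Reduce}_L$, on a claim $(z,y)$, is Lemma 12 with $P(i,a)=\mathrm{eq}(z,i)\Phi(a)$.

For $h<L$, let $W(A)=(W_1,\dots,W_b)$ be the matrix whose column blocks are $W_\beta=\Phi^{\beta t_{h+1}}(A)$. Given any matrix $W$ of this shape, put $W_0=A$ and define two matrices with rows indexed by $(i,\beta)$, for $0\le\beta<b$:
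$$\mathrm{In}(A,W)_{(i,\beta)}=(W_\beta)_i,\qquad \mathrm{Out}(W)_{(i,\beta)}=(W_{\beta+1})_i .$$
Then
$$W=W(A)\iff\Phi^{t_{h+1}}(\mathrm{In}(A,W))=\mathrm{Out}(W).\tag{1}$$
The extensions of $\mathrm{In}(A,W)$ and $\mathrm{Out}(W)$ at a point $(z,z')$ are known linear functions of $\widehat A(z)$ and $\widehat W(z)$.

The protocol builds $0/1$ masks $\mu_0,\dots,\mu_R$ on the rows, with $\mu_0\equiv1$. Let $A^r$ have rows $\mu_r(i)A_i$, and let $W^r=W(A^r)$. Since $\Phi(0)=0$, the rows of $W^r$ are $\mu_r(i)W(A)_i$.

**The protocol $\mathsf{Reduce}_h$.** The input claim concerns the last column block of $W^0$. The prover supplies the values of the other blocks at the same point, which gives the first *current claim*. For $r=0,\dots,R-1$, the parties hold a current claim about $W^r$ and do the following.

1. **Checksum.** The verifier sends $2d$ random points. The prover sends the values of $\widehat{W^r}$ at these points.

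2. **Recursion.** The verifier sends a random point $(z,z')$, and the prover sends $\widehat{W^r}(z)$. This determines a value $y$ for the extension of $\mathrm{Out}(W^r)$ at $(z,z')$.

   The parties run $\mathsf{Reduce}_{h+1}$ on $((z,z'),y)$, with $\mathrm{In}(A^r,W^r)$ as the honest prover's matrix. Let its output be a claim at the point $(\zeta,\zeta')$. The prover sends $\widehat{A^r}(\zeta)$ and $\widehat{W^r}(\zeta)$, and the verifier checks that they agree with this output.

   The claim about $A^r$ is *recorded*. Let $\mathcal L$ be the list of the $2d+3$ claims now held about $W^r$, including the current claim.

3. **Folding.** For $j=1,\dots,h$, the parties transform each claim of the list. Before step $j$, its point has the form $(\rho_1,\dots,\rho_{j-1},z_j,\dots,z_h)$, in blocks of $c$ coordinates.

   For every $\beta$, the prover sends the value $y_\beta$ of $\widehat{W^r}$ at this point with $z_j$ replaced by $\beta$. We call this a *$(j,\beta)$-claim*. The verifier checks that $\sum_\beta\mathrm{eq}(z_j,\beta)y_\beta$ equals the claimed value.

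   It then sends one random $\rho_j\in\mathbb F^c$ for the whole list. In each claim, $z_j$ becomes $\rho_j$ and the value becomes $\sum_\beta\mathrm{eq}(\rho_j,\beta)y_\beta$. At the end all the claims have the same point, and the verifier checks that their values agree.

4. **Sampling.** For each $j\in[h]$, the verifier sends a set $J_j$ that contains each $\beta$ independently with probability $\theta$. Define
$$\mu_{r+1}(i)=\mu_r(i)\Big(1-\prod_{j=1}^h\Big(1-\sum_{\beta\in J_j}\mathrm{eq}(i_j,\beta)\Big)\Big).$$
   Thus a row stays unmasked only if $i_j\in J_j$ for some $j$. The $(j,\beta)$-claims with $\beta\in J_j$ are read as claims about $W^{r+1}$, and are merged into the next current claim.

After the loop, the verifier checks that the current claim has value zero. Let $(\zeta_r,y_r)_{r<R}$ be the recorded claims. The parties apply Lemma 12 with $P(i,a)=(\mathrm{eq}(\zeta_r,i)\mu_r(i)\,a)_{r<R}$, and output the resulting claim about $A$.

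**The full protocol.** Run $\mathsf{Reduce}_0$ for the one-row matrix $u$, with claimed value $v$. Check that the output claim has value $u$. The verifier postpones all rejections to the end.

Call a row of an invocation a *survivor* if $\mu_R(i)=1$. In its last message, the prover may name an invocation and a survivor in it. If it does so correctly, the verifier accepts regardless of the other checks.

### 7.3 Analysis

**Completeness.** A $(j,\beta)$-claim involves only rows with $i_j=\beta$. For $\beta\in J_j$, these rows are equal in $W^r$ and $W^{r+1}$. Such a claim therefore has the same truth value for both matrices.

It follows that all claims of the honest prover are true. If there is no survivor, then $W^R=0$ in every invocation, and all checks pass. Otherwise, the prover names a survivor.

**Soundness.** Let $e_h$ be the largest probability that $\mathsf{Reduce}_h$ passes all checks and outputs a true claim. The maximum is over all matrices $A$ over $\mathbb F$, all false input claims and all provers. We have $e_L\le\eta$.

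Fix $h<L$, and consider an iteration whose current claim is false.

**Claim 13.** *Except with probability $e_{h+1}+2\eta$, either a check fails, or the recorded claim is false, or $\mathcal L$ has distance more than $d$ from $W^r$.*

**Proof.** Fix a set $U$ of $\min(2d,b^h)$ rows. Consider the determinant of $(\mathrm{eq}(z_e,i))_{e\le|U|,\,i\in U}$ as a polynomial in the checksum points $z_e$. It is nonzero, because substituting the elements of $U$ gives the identity matrix. Its degree is at most $2d\ell$.

By the Schwartz–Zippel lemma, all these determinants are nonzero except with probability $2^{2d\ell}\cdot2d\ell/|\mathbb F|\le\eta$. In that case, at most one matrix $\widetilde W$ within $d$ rows of $W^r$ agrees with the checksum values.

If there is no such matrix, we are done. If $\widetilde W=W^r$, it violates the current claim, and we are done again. Otherwise, by (1),
$$\Phi^{t_{h+1}}(\mathrm{In}(A^r,\widetilde W))\ne\mathrm{Out}(\widetilde W).$$
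Both sides are fixed before Step 2. Their extensions thus differ at $(z,z')$, except with probability $\ell/|\mathbb F|\le\eta$.

We may assume that $\widetilde W$ satisfies the claim at $z$, since otherwise it violates $\mathcal L$. The input to $\mathsf{Reduce}_{h+1}$ is then false with respect to the matrix $\mathrm{In}(A^r,\widetilde W)$. Except with probability $e_{h+1}$, a check fails or the output is false for this matrix. In the latter case, if the consistency check passes and the recorded claim is true, then $\widetilde W$ violates the claim at $\zeta$. ∎

**Claim 14.** *Suppose that $\mathcal L$ has distance more than $d$ from $W^r$. Except with probability $(L+2)\eta$, either a check fails or the next current claim is false.*

**Proof.** Let $Y_j$ be the matrix with rows $\widehat{W^r}(\rho_1,\dots,\rho_j,i_{j+1},\dots,i_h)$. After $j$ folding steps, the list consists of claims about $Y_j$. Let $\delta_j$ be its distance from $Y_j$. Then $\delta_0>d$. If the checks pass, then $\delta_h\le1$, because $Y_h$ has one row and the claims agree.

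Consider step $j$. Split $Y_{j-1}$ into $b$ slices according to $i_j$. Let $\epsilon_\beta$ be the vector of differences between the claimed and true values of all the $(j,\beta)$-claims. The error vector of the folded list is $\sum_\beta\mathrm{eq}(\rho_j,\beta)\epsilon_\beta$.

For a set $U$ of indices $(i_{j+1},\dots,i_h)$, let $V_U$ be the linear space of error vectors that can be corrected by changing only rows in $U$. This space is the same for every slice and for $Y_j$, since the evaluation points are the same.

Suppose that some $\epsilon_\beta\notin V_U$. Choose a linear functional that vanishes on $V_U$ but not on $\epsilon_\beta$. Applied to the folded error, it gives a nonzero multilinear polynomial in $\rho_j$. The folded error thus lies in $V_U$ with probability at most $c/|\mathbb F|$.

There are at most $2^{2d\ell}$ sets with $|U|\le d$. So, except with probability $\eta$, the following holds for all of them: if the folded error lies in $V_U$, then every $\epsilon_\beta$ lies in $V_U$. Assume this for every $j$.

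Now suppose that $\delta_j\le d$ and that at most $g$ of the vectors $\epsilon_\beta$ are nonzero. Changing $\delta_j$ rows in each of those slices makes all the $(j,\beta)$-claims true. By the verifier's check, it also makes the previous list true. Hence $\delta_{j-1}\le g\,\delta_j$.

If every step had at most $g$ nonzero error vectors, backward induction would give $\delta_0\le g^h\le d$, a contradiction. So for some $j$, more than $g$ values of $\beta$ have a false $(j,\beta)$-claim. The set $J_j$ is sampled afterwards, and misses them all with probability at most $(1-\theta)^g\le e^{-2\ell}\le\eta$.

Otherwise, the list being merged contains a false claim about $W^{r+1}$. The merged claim is then false, or a check fails, except with probability $\eta$. ∎

Outside the errors in these two claims, the loop ends with a failed check, a false recorded claim, or a false current claim about $W^R$. In the second case, the last sumcheck rejects or outputs a false claim, except with probability $\eta$.

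For the third case, note that each row stays unmasked in an iteration with probability at most $h\theta\le1/2$. A survivor thus exists with probability at most $2^{\ell-R}=\eta$. Without one, $W^R=0$, so a false claim has nonzero value and is rejected. Therefore
$$e_h\le R\big(e_{h+1}+(L+4)\eta\big)+2\eta .$$

There are at most $2R^L$ invocations, so the option of naming a survivor adds at most $2R^L\eta$. The total soundness error is $O(LR^{L+1})\,\eta=2^{o(\ell)-2\ell}\le1/2$.

**Efficiency.** Each invocation has $O(R\ell)$ rounds of its own, and each message contains $\Gamma(N)\,\mathrm{poly}(S)$ field elements. The masks have explicit formulas of size $\Gamma(N)$. This gives the bounds on rounds, communication and verification time.

By induction on $h$, the honest matrix at level $h$ has rows $\nu(i)\,\Phi^{i\,t_h}(u)$. Here $i$ is read as an integer, and $\nu$ is a product of masks of the enclosing invocations. Indeed, row $(i,\beta)$ of $\mathrm{In}(A^r,W^r)$ is
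$$\mu_r(i)\,\nu(i)\,\Phi^{(ib+\beta)t_{h+1}}(u).$$

One run of the machine therefore produces the rows of $A$, $A^r$ or $W^r$ in lexicographic order. Each message is a list of weighted sums of rows, or a sumcheck message, and takes one such run. Survivors are found by scanning the row indices. The prover makes $\Gamma(N)$ runs, and stores only the transcript and $\Gamma(N)\,\mathrm{poly}(S)$ further bits. This proves Proposition 11. ∎

### 7.4 Making the Proof Incremental

**Certificates for intervals.** Let $\sigma\le\Gamma(N)$ be the number of challenges in Proposition 11. Run $\lambda\sigma$ copies in parallel, which gives soundness error $2^{-\lambda\sigma}$. Then apply the Fiat–Shamir transformation, deriving each challenge from $H$ applied to the statement and the full transcript so far. A long challenge uses several oracle outputs, indexed by a counter. We treat a query to any of them as a query to all.

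The analysis is the round-by-round argument of [CCH+19]. For a partial transcript $\tau$, let $\mathrm{val}(\tau)$ be the best acceptance probability in the interactive protocol from that point on. A prover message cannot increase this value, and a challenge preserves its expectation.

Call a challenge *lucky* if it multiplies a positive value by at least $2^\lambda$. By Markov's inequality, a new oracle query yields a lucky challenge with probability at most $2^{-\lambda}$. An accepting transcript for a false statement rises from value at most $2^{-\lambda\sigma}$ to value $1$ in $\sigma$ challenges. It must therefore contain a lucky one.

**The maintained proof.** For each $j\le\log T$, the proof contains the latest finished certificate for an interval $[a2^j,(a+1)2^j]$, together with its end configurations. It also contains the state of at most one unfinished job for that length.

**Proof updates.** Whenever $2^j$ divides the current time $t$ and $t+2^j\le T$, start a job with a copy of $C_t$. The job computes $C_{t+2^j}$ and then the certificate for this interval.

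By Proposition 11, the job takes time at most $2^j\Lambda$, where $\Lambda=\Gamma(T)\,\mathrm{poly}(n,\lambda,S)$. Each update advances every job by $\Lambda$ steps, so the job is finished at time $t+2^j$. An update completes and erases any oracle query it has begun. Since $x$ is read from the input, a suspended job occupies $\Gamma(T)\,\mathrm{poly}(\lambda,S)$ bits.

**Verification.** The binary expansion of $t$ divides $[0,t]$ into consecutive aligned intervals of decreasing lengths. The verifier checks their certificates, and checks that their end configurations form a chain from $C_{\rm init}(x)$ to $C$. For $t=0$ it checks that $C=C_{\rm init}(x)$.

**Proof of Theorem 10.** If bit $j$ of $t$ is set, the corresponding interval is the latest finished one of length $2^j$. This gives perfect completeness.

If $C$ is not the configuration at time $t$, some interval in the chain carries a false statement. Acceptance then requires a lucky challenge among the $Q$ queries of the adversary and the at most $\Gamma(T)$ challenges computed by the verifier. This has probability at most $(Q+\Gamma(T))2^{-\lambda}$.

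There are $O(\log T)$ jobs and certificates, which gives the stated lengths and running times. ∎

## AI Disclosure

This paper, including its proofs, was written by an AI system. It has not been independently refereed.
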